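# Deciding Which Fixpoint Formulae Approximate Memoryless Strategic Ability under Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic ability under imperfect information is hard to verify, and a successful remedy is to approximate it by fixpoint formulae. So far, each approximation has been designed and proved correct by hand. It was not known what the correct approximations have in common, or whether they can be recognized at all.

We answer both questions for finite models and uniform memoryless strategies. The approximations range over the whole alternating epistemic $\mu$-calculus, with the steadfast operator, negation, arbitrary coalitions and arbitrary alternation. We prove that a formula is a sound lower bound if and only if one finite table turns its evaluation into a winning strategy in every model where it holds. For $\omega$-regular goals, soundness of lower and upper bounds is decidable, and the table is computable. Soundness of lower bounds is NEXPTIME-complete when the number of agents is fixed and no multi-agent ability occurs negatively. Finally, already for one agent and a reachability goal, no tightest lower bound exists.

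## 1 Introduction

Alternating-time temporal logic [2] with imperfect information and memoryless strategies, known as $\mathrm{ATL}_{ir}$, is a standard formalism for the abilities of agents who see only a part of the system [24]. Its model checking problem is intractable [24]. Moreover, its modalities lack the fixpoint characterizations on which algorithms for perfect information rely [7, 9], and the obvious fixpoint translations give wrong answers [13].

Jamroga, Knapik and Kurpiewski [14] proposed to settle for fixpoint *bounds*. The lower bound is the difficult one. They refuted two natural candidates and obtained a third by introducing the *steadfast* next-step operator. The method was developed further in [15, 18], and approximations of a different kind were proposed for perfect recall [4]. These works establish the correctness of particular bounds. They do not say which other formulae are correct, and the inexpressibility results of [7, 9] concern exact translations only. Decision procedures are known for coalition logic with knowledge operators [1], but that logic has neither uniform strategies nor general fixpoints.

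In this paper, we study all fixpoint bounds at once. Throughout, models are finite and strategies are uniform and memoryless. A goal is a property of the sequence of valuations along a path, so it contains no nested strategic operators. The bounds are arbitrary formulae of the alternating epistemic $\mu$-calculus [7] with steadfast operators. We prove the following.

1. **Every sound lower bound synthesizes strategies** (Theorem 1). A formula is sound if and only if a single finite table selects winning actions in all its models. The table only compares numbers produced by evaluating the formula, and consults the valuation of the initial state. For a fixed sound formula with single-agent operators, this gives synthesis in polynomial time.
2. **Soundness is decidable** for $\omega$-regular goals (Theorem 2). For a fixed number of agents, it is NEXPTIME-complete if multi-agent abilities do not occur negatively. One can also decide whether a formula is a sound upper bound, whether one bound is tighter than another, and whether a bound is exact on a class of models defined in the calculus (Corollary 2).
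3. **There is no best lower bound** (Theorem 3). We give $2^n$ single-agent reachability games of size $O(n)$. Each is recognized as winning by some sound formula, but a given sound formula recognizes only polynomially many of them.

Several of our tools come from elsewhere. Measures and their computation go back to [25, 16]. The use of Ramsey's theorem to make a solution depend only on order types is known from constraint satisfaction [5, 17]. Models in which agents vote for formulae appear in [22, 12]. Our random structures combine extension properties [10] with a vertex Ramsey property in the spirit of [11]. The last step of the algorithm uses Bojańczyk's theorem on finite graphs accepted by two-way automata [6, 3].

The main technical contribution is Proposition 1. It builds one finite model in which, seen from *every* state, *every* strategy can be refuted as if it were given by a table.

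## 2 Strategic Ability and Its Bounds

### 2.1 Models, Strategies, Goals

Fix agents $\mathrm{Agt}=\{1,\dots,k\}$ and a finite set $\mathrm{Props}$ of propositions. A *model* $M$ is a finite concurrent epistemic game structure. It consists of:

- a set of states $St$ with a valuation of the propositions;
- an equivalence $\sim_a$ on $St$ for each agent $a$;
- finite nonempty sets of available actions $d_a(q)$, constant on the classes of $\sim_a$;
- a nonempty set of successors for each state and each tuple of available actions.

Such a model amounts to a deterministic one with an additional agent, the environment, that formulae do not mention. The number of actions is not bounded in advance.

A *strategy* $s_B$ of $B\subseteq\mathrm{Agt}$ assigns an available action to each class of each member of $B$. The set of infinite paths from $q$ consistent with $s_B$ is $out(q,s_B)$. For $B\ne\emptyset$ we write $[q]_B=\bigcup_{b\in B}[q]_b$, where $[q]_b$ is the class of $q$ under $\sim_b$. A *$B$-block* is a class of the transitive closure of $\bigcup_{b\in B}\sim_b$, that is, a common knowledge neighborhood.

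A *goal* is any set $\gamma\subseteq(2^{\mathrm{Props}})^\omega$. Let $A\neq\emptyset$. A strategy $s_A$ *wins from $q$* if, for all $q'\in[q]_A$, the valuation sequence of every path in $out(q',s_A)$ belongs to $\gamma$. We write $M,q\models\langle\!\langle A\rangle\!\rangle_{ir}\gamma$ if such a strategy exists.

### 2.2 The Fixpoint Calculus

Formulae are built from propositions and variables with Boolean connectives, the fixpoint operators $\mu$ and $\nu$ under the usual positivity condition, and the following monotone operators on sets $X\subseteq St$.

- $q\in K_aX$ iff $[q]_a\subseteq X$.
- $q\in\Box X$ iff all successors of $q$ are in $X$. This is $\langle\emptyset\rangle$ of [14].
- $q\in\langle B\rangle X$ iff some $s_B$ leads from all states of $[q]_B$ into $X$ in one step.
- $q\in\langle B\rangle^IX$ iff some $s_B$ *succeeds* for $X$ on the $B$-block $D$ of $q$. This means that every path $\lambda$ that starts in $D$ and is consistent with $s_B$ has an index $i\in I$ with $\lambda[i]\in X$ and $\lambda[j]\in D$ for all $j<i$.

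Here $B\ne\emptyset$, and $I$ is one of $\{1\}$, $\{1,2,\dots\}$ and $\{0,1,2,\dots\}$. The first choice gives one-step ability under common knowledge. The other two are readings of the steadfast operator $\langle B\rangle^\bullet$. The definition printed in [14] admits $i=0$, whereas its use for safety goals needs $i\geq1$, so we include both.

Mutual knowledge $E_B$ and common knowledge $C_B$ are definable. We read $\langle a\rangle$ as $\langle\{a\}\rangle^{\{1\}}$, so that **$\langle B\rangle$ always has $|B|\ge2$** below.

A closed formula $\psi$ is a *sound lower bound* for $\langle\!\langle A\rangle\!\rangle_{ir}\gamma$ if it implies $\langle\!\langle A\rangle\!\rangle_{ir}\gamma$ at every state of every model. It is a *sound upper bound* if the converse implication always holds.

### 2.3 Measures

Fix $A$, $\gamma$ and a closed formula $\psi$ in negation normal form. Thus $\psi$ may contain the *dual* $X\mapsto St\setminus O(St\setminus X)$ of each operator $O$. Let $Z_1,\dots,Z_\ell$ be its variables, each bound once, with outer variables listed before inner ones. We may assume $\ell\ge1$. By a subformula we mean an occurrence of a subformula in $\psi$.

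A *signature* is an element of $\mathbb Q^\ell$, ordered lexicographically, or the top element $\infty$. A *measure* assigns a signature $m(\theta,q)$ to every subformula $\theta$ and state $q$. Write $\{\varphi\le\sigma\}$ for $\{q\mid m(\varphi,q)\le\sigma\}$. Whenever $\sigma=m(\theta,q)\ne\infty$, we require:

- **(M1)** If $\theta$ is a literal, it is true at $q$.
- **(M2)** If $\theta$ is a conjunction (a disjunction), then $m(\varphi,q)\le\sigma$ for both (for one) of its arguments $\varphi$. If $\theta$ is $\mu Z.\varphi$ or $\nu Z.\varphi$, then $m(\varphi,q)\le\sigma$.
- **(M3)** If $\theta=Z_j$ and $\varphi$ is the body of its binder, then $m(\varphi,q)\neq\infty$, and its first $j$ components are lexicographically at most those of $\sigma$. The inequality is strict if $Z_j$ is bound by $\mu$.
- **(M4)** If $\theta=O\varphi$ for an operator or a dual $O$, then $q\in O\{\varphi\le\sigma\}$.

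The next lemma is standard [25, 16].

**Lemma 1.** *If $m$ is a measure and $m(\psi,q)\ne\infty$, then $M,q\models\psi$. There is a least measure with values in $\{0,\dots,|St|\}^\ell\cup\{\infty\}$, and it is finite at $(\psi,q)$ whenever $M,q\models\psi$. For fixed $\psi$, it is computable with polynomially many evaluations of the operators.*

*Proof.* We use the evaluation game, which is adequate for arbitrary monotone operators [8]. At $(O\varphi,q)$, Verifier chooses $X$ with $q\in OX$, and Falsifier moves to $(\varphi,q')$ for some $q'\in X$. Verifier wins an infinite play iff the variable of least index that recurs is bound by $\nu$.

A measure tells Verifier how to play. Let $Z_j$ be the recurring variable of least index in a resulting play. From some point on, the first $j$ components of the signature never increase. If $Z_j$ were bound by $\mu$, they would decrease infinitely often, which is impossible in a finite model.

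Conversely, fix a positional strategy that wins on Verifier's winning region, and put $m=\infty$ outside that region. Inside it, let component $j$ be $0$ if $Z_j$ is bound by $\nu$. Otherwise, let it be the largest number of visits to $Z_j$ that a consistent play can make before visiting any $Z_i$ with $i<j$. This number is at most $|St|$, since a repeated position would give a losing play. Conditions (M1)–(M4) hold by construction.

Finally, start from the zero function and repeatedly raise an entry that violates its condition to the next value. By monotonicity, the function stays below every measure with the given range. Hence it reaches the least one in polynomially many steps. ∎

## 3 What All Lower Bounds Have in Common

We begin by describing the data left behind by an evaluation of $\psi$, and the tables that read them. We then abstract these data into skeletons and show how to turn skeletons back into models.

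### 3.1 Certificates and Tables

For $Q\subseteq St$, let $m(\theta,Q)=\min_{q\in Q}m(\theta,q)$, with $\min\emptyset=\infty$. A *certificate* on $M$ consists of a measure $m$, an injective numbering of the $B$-blocks by rationals for each $B\ne\emptyset$, and the following strategies of $\mathrm{Agt}$, called *plans*.

- An arbitrary plan $w_0$.
- For $\theta=\langle B\rangle^I\varphi$, a plan $w_\theta$ whose $B$-part succeeds for $\{\varphi\le m(\theta,D)\}$ on every $B$-block $D$ with $m(\theta,D)\ne\infty$.
- For $\theta=\langle B\rangle\varphi$, a state $q$ and $\emptyset\ne S\subseteq B$, a plan $w^q_{\theta,S}$ whose $B$-part leads in one step from $[q]_S$ into $\{\varphi\le m(\theta,\bigcap_{b\in S}[q]_b)\}$.

Every measure extends to a certificate. It suffices to apply (M4) at states where the minima are attained. For $w_\theta$, note that success on a block depends only on the actions chosen inside it.

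Let $\theta=\langle B\rangle^I\varphi$, and let $q$ lie in the $B$-block $D$. If $m(\theta,D)\neq\infty$, let $h_\theta(q)$ be the maximum, over paths from $q$ consistent with the $B$-part of $w_\theta$, of the least index at which the path succeeds. This is finite because $M$ is finite. Otherwise let $h_\theta(q)=0$.

We summarize a certificate as follows.

- The *label* of a class $C$ of agent $a$ lists, for every $B\ni a$, the number of the $B$-block $D\supseteq C$ and the values $m(\varphi,D)$ for all subformulae $\varphi$. Distinct classes of $a$ have distinct labels.
- The *label* of a set of two or more classes, belonging to distinct agents, lists the values $m(\varphi,Q)$, where $Q$ is their intersection.
- The *record* of $q$ consists of its valuation, all values $m(\varphi,q)$ and $h_\theta(q)$, and the labels of $\{[q]_b\mid b\in S\}$ for all $S\neq\emptyset$.
- The *type* of a class $C$ of $a$ *over $q$* lists the labels of $\{C\}\cup\{[q]_b\mid b\in S\}$ for all $S\subseteq\mathrm{Agt}\setminus\{a\}$.

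Numerical data are read as tuples over $\mathbb Q\cup\{\infty\}$, where the signature $\infty$ stands for $\ell$ copies of $\infty$. The *order type* of a tuple says which entries are $\infty$ and how any two entries compare. Increasing maps are strictly increasing, act entrywise, and fix $\infty$.

The *view* of $C$ from the *root* $q$ consists of the agent $a$, the valuation of $q$, and the joint order type of the record of $q$ and the type of $C$ over $q$. An *option* is an index of a plan, that is, $0$, $\theta$ or $(\theta,S)$. There are finitely many possible views and options, and they do not depend on $M$.

**Definition.** A *table* $T$ maps views to options. Given a certificate and a root $q$, the strategy $T^q$ acts at each class $C$ according to the plan that $T$ assigns to the view of $C$ from $q$. The option $(\theta,S)$ refers to $w^q_{\theta,S}$.

**Example 1.** For the bound $\mu Z.(E_Ap\vee\langle A\rangle^\bullet Z)$ of [14], the constant table that selects the steadfast subformula reaches $p$. Now consider
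$$\mu Z.\big(K_1p\vee\langle1\rangle(p'\wedge Z)\vee\langle1\rangle(\neg p'\wedge Z)\big).$$
Always preferring one of the two strategic subformulae may send the agent around a cycle. The table that selects the one with the smaller minimum on the current class reaches $p$.

### 3.2 Skeletons

An *abstract record* $x$ is any collection of data in the format of a record that satisfies the conditions below. We write $x_S$ for its label for the set of agents $S$, and $x_a$ for $x_{\{a\}}$.

- **(R1)** Its valuation and its values $m(\varphi,x)$ satisfy (M1)–(M3).
- **(R2)** The labels $x_b$ for $b\in B$ agree on the entries for $B$. We denote these by $id_B(x)$ and $m^B(\varphi,x)$. We write $m_S(\varphi,x)$ for the entry of $x_S$ if $|S|\ge2$, and for $m^S(\varphi,x)$ if $|S|=1$. All the values $m^B(\varphi,x)$ and $m_S(\varphi,x)$ are at most $m(\varphi,x)$.
- **(R3)** If $\theta=K_a\varphi$, then $m(\varphi,x)\le m_{\{a\}}(\theta,x)$.

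Let $P$ be a set of abstract records. Two of them are *$B$-linked* if they are joined by a sequence in $P$ in which any two neighbors $y,y'$ have $y_b=y'_b$ for some $b\in B$.

A *chart* for $(x,y)$ assigns a label to each family $(l_b)_{b\in S}$ with $S\neq\emptyset$ and $l_b\in\{x_b,y_b\}$. It must assign $x_S$ to $(x_b)_{b\in S}$ and $y_S$ to $(y_b)_{b\in S}$. A chart determines the type of each $y_a$ over $x$, and hence a view. Given a chart, a table therefore *selects* an option for each agent.

Let $T$ be a table and $G\subseteq\mathrm{Agt}$. A *$(T,G)$-run with root $x$* is a finite or infinite sequence $y^0,y^1,\dots$ in $P$, with a chart for each $(x,y^i)$. Consecutive charts must agree where both are defined. In addition, each step from $y=y^i$ to $y'=y^{i+1}$ must keep the following promises, where selection refers to the chart for $(x,y)$.

- **(P1)** If $\theta=\Box\varphi$, then $m(\varphi,y')\le m(\theta,y)$.
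- **(P2)** Suppose that $\theta=\langle B\rangle^I\varphi$, that $B\subseteq G$, and that $T$ selects $\theta$ for all members of $B$. Let $\rho=m^B(\theta,y)$. Then one of the following holds:
  - $m(\varphi,y')\le\rho$;
  - $0\in I$ and $m(\varphi,y)\le\rho$;
  - $I$ is infinite, $y'$ is $B$-linked to $y$, and $h_\theta(y')<h_\theta(y)$.
- **(P3)** Suppose that $\theta=\langle B\rangle\varphi$, that $B\subseteq G$, that $T$ selects $(\theta,S)$ for all members of $B$, and that $y_b=x_b$ for some $b\in S$. Then $m(\varphi,y')\le m_S(\theta,x)$.

A record $x$ has *obligations*. Each specifies a coalition $G$ and a kind of run with root $x$. Obligation (O0) is always present. The others arise from each dual subformula $\theta$, with argument $\varphi$, such that $m(\theta,x)\neq\infty$. In that context, call $y$ *low* if $m(\varphi,y)\le m(\theta,x)$.

| | Source | $G$ | Required run |
|---|---|---|---|
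| (O0) | always | $\mathrm{Agt}$ | $y^0y^1$ with $y^0=x$ |
| (O1) | dual of $K_a$ | $\emptyset$ | a low $y^0$ with $y^0_a=x_a$ |
| (O2) | dual of $\Box$ | $\emptyset$ | $y^0y^1$ with $y^0=x$ and $y^1$ low |
| (O3) | dual of $\langle B\rangle$ | $B$ | $y^0y^1$ with $y^0_b=x_b$ for some $b\in B$ and $y^1$ low |
| (O4) | dual of $\langle B\rangle^I$ | $B$ | see below |

In (O4), the run has at least two records. Every record that has a successor in the run is $B$-linked to $x$, and every $y^i$ with $i\in I$ is low. If $I=\{1\}$, the run is $y^0y^1$. Otherwise, it is infinite or ends with a record $y$ such that $id_B(y)\ne id_B(x)$.

**Definition.** A *skeleton* is a set $P$ of abstract records together with a finite set $V\subset\mathbb Q$, such that every obligation of every $x\in P$ has the required $(T,G)$-run for *every* table $T$. All entries of the records and of the charts in these runs must lie in $V\cup\{\infty\}$.

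The skeleton *defeats $T$ at $x\in P$* if $m(\psi,x)\ne\infty$ and there is an infinite $(T,A)$-run over $V$ with root $x$ such that $y^0_a=x_a$ for some $a\in A$, and the valuation sequence of the run is not in $\gamma$.

Finite unions of skeletons are skeletons, and so are their images under increasing maps. Both operations preserve runs.

**Lemma 2.** *The records of a model with a certificate form a skeleton. If $m(\psi,q)\ne\infty$ and the $A$-part of $T^q$ does not win from $q$, this skeleton defeats $T$ at the record of $q$.*

*Proof.* Let $V$ contain all numbers that occur in the records. Conditions (R1)–(R3) follow from the definitions. Fix $q$, $T$ and $G$, and take a path consistent with the $G$-part of $T^q$. Class labels identify classes, so the actual labels of sets of classes define charts that agree with each other.

The records along the path form a $(T,G)$-run whose root is the record of $q$. Indeed, (P1) is (M4), and (P3) is the defining property of $w^q_{\theta,S}$. In (P2), the step is consistent with the $B$-part of $w_\theta$. If the first two alternatives fail, then $\rho\neq\infty$ and success has not yet occurred. The step must then stay in the block and decrease $h_\theta$, and states of one block have linked records.

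Obligation (O0) is met because successors exist. For a dual subformula, (M4) says that every strategy of the relevant coalition has a path of the required kind. In (O4) with infinite $I$, we cut that path at its first state outside the block, if there is one. The last claim follows by taking a losing path. ∎

### 3.3 Two Ramsey Lemmas

A skeleton refutes only tables, whereas a model must refute all strategies. A strategy can exploit two things that a table does not see: the actual numbers, and the identity of classes with equal labels. We neutralize these in turn.

In the first lemma, it is essential that $f'$ belongs to the same finite family as $f$.

**Lemma 3.** *Let $V\subset\mathbb Q$ be finite and let $c,r\ge1$. There is a finite nonempty family $\mathcal F$ of increasing maps $V\to\mathbb Q$ with the following property. For every $f\in\mathcal F$, every $\Gamma\subseteq V$ and every $c$-coloring $\chi$ of $(\mathbb Q\cup\{\infty\})^r$, there is $f'\in\mathcal F$ that agrees with $f$ on $\Gamma$ and such that, for $\bar t\in(V\cup\{\infty\})^r$, the color $\chi(f'(\bar t))$ depends only on the joint order type of $\bar t$ and the elements of $\Gamma$.*

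*Proof.* Identify $V$ with $\{1,\dots,n\}$. Let $L$ be large in terms of $n,c,r$, and put $\beta(t)=(nL+1)^t$. Let $\mathcal F$ consist of the maps $f:\{0,\dots,n+1\}\to\mathbb Z$ with
$$f(0)=0,\qquad f(n+1)=(n+1)\beta(n+1),\qquad f(j)-f(i)\ge\beta(j-i)\ \text{ for all } i<j.$$
This family is finite, and it contains $i\mapsto i\beta(n+1)$.

Fix $f$ and $\Gamma$, and add $0$ and $n+1$ to $\Gamma$. A *gap* is a maximal nonempty interval of integers in $V\setminus\Gamma$. Create one *place* for each element of $\Gamma$ and $L$ consecutive places for each gap, ordered naturally. A place *represents* its element of $\Gamma$, or all the elements of its gap. For places $\pi<\pi'$, let $\mathrm{wd}(\pi,\pi')$ be the largest element represented by $\pi'$ minus the smallest element represented by $\pi$.

Put $\mathrm{pos}(i)=f(i)$ for $i\in\Gamma$. For the places of gaps, in increasing order, put
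$$\mathrm{pos}(\pi')=\max_{\pi<\pi'}\big(\mathrm{pos}(\pi)+\beta(\mathrm{wd}(\pi,\pi'))\big).$$
We claim that
$$\mathrm{pos}(\pi')-\mathrm{pos}(\pi)\ge\beta(\mathrm{wd}(\pi,\pi'))\quad\text{for all }\pi<\pi'. \tag{1}$$

The only nontrivial case is where $\pi$ belongs to a gap and $\pi'=j\in\Gamma$. Trace the maxima back from $\pi$ until some $i\in\Gamma$ is first reached. This gives a chain of at most $nL+1$ steps from $i$, through places of gaps, to $\pi$ and then $j$. Each step has width at most $j-i-1$. Hence
$$\mathrm{pos}(\pi)+\beta(\mathrm{wd}(\pi,j))\le f(i)+(nL+1)\beta(j-i-1)=f(i)+\beta(j-i)\le f(j).$$

For $H=\{e_1<\dots<e_n\}\subseteq\{1,\dots,L\}$, let $f_H$ agree with $f$ on $\Gamma$ and send each $v\notin\Gamma$ to the position of the $e_v$-th place of its gap. By (1), $f_H\in\mathcal F$.

Consider an order type over $\Gamma$ of a tuple with $t$ distinct entries in $V\setminus\Gamma$. Together with a $t$-element subset of $\{1,\dots,L\}$, it determines a tuple of positions: the $j$-th smallest of those entries goes to the place of its gap indexed by the $j$-th element of the subset. Color each subset by the vector of $\chi$-colors obtained from all such order types. Apply Ramsey's theorem successively for $t=1,\dots,n$. For large $L$, some $n$-element set $H$ is homogeneous for all these colorings. Take $f'=f_H$. ∎

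For the second lemma, fix a finite nonempty set of labels $\Lambda_S$ for each nonempty $S\subseteq\mathrm{Agt}$. Consider a finite set $U$ of *points*, each belonging to one agent. A *face* is a nonempty set of points of distinct agents, and a *transversal* is a face with $k$ points.

A *frame* is such a set $U$ in which every face with agents $S$ carries a label from $\Lambda_S$. The *type* of a point $v\notin Y$ over $Y\subseteq U$ consists of its agent and the labels of the faces in $Y\cup\{v\}$ that contain $v$. A frame is *rich* if every possible type over every set of at most $2k$ points is realized.

**Lemma 4.** *For every $c$ there is a rich frame $U$ with the following property. For every transversal $\bar u$, every $c$-coloring of $U$ and every digraph on $U$ of out-degree at most $k$, there is a rich subframe $U'\supseteq\bar u$ such that:*

1. *the color of a point of $U'\setminus\bar u$ is determined by its type over $\bar u$;*
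2. *no arc leads from a point of $U'$ to a different point of $U'\setminus\bar u$.*

*Proof.* Take $n$ points per agent, and label the faces independently and uniformly at random. By Chernoff's bound, there is $\delta>0$ such that, with probability tending to $1$, every type over every set of at most $2k$ points has at least $\delta n$ realizations. In particular, rich frames exist. Fix one, $U_0$. Put $\varepsilon=\delta/(2c|U_0|)$ and, for large $n$, take a prime $p\ge|U_0|$ between $\varepsilon n/2$ and $\varepsilon n$.

Fix transversals $\bar u_0$ of $U_0$ and $\bar u$ of $U$. For each $t\in U_0\setminus\bar u_0$, fix a set $Y_t\subseteq U\setminus\bar u$ of $p$ points of the same agent as $t$, with these sets pairwise disjoint. Identify each $Y_t$ with $\mathbb Z_p$ using a fixed order on $U$, and identify the points $t$ with distinct elements of $\mathbb Z_p$. Each of the $p^2$ affine functions on $\mathbb Z_p$ then gives a map $U_0\to U$ that sends $\bar u_0$ to $\bar u$ and $t$ into $Y_t$. Two such maps agree on at most one $t$.

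Call a map *good* if it preserves the labels of all faces with at least two points outside $\bar u_0$. For distinct maps, these events concern disjoint sets of faces of $U$, so they are independent. Each has probability at least a positive constant. Hence, except with probability $e^{-\Omega(n^2)}$, more than $k^2n$ maps are good. There are only $2^{O(n)}$ choices of $\bar u_0$, $\bar u$ and $(Y_t)$. For large $n$, we can therefore fix a frame $U$ in which this holds for all the choices, and in which all the types above have at least $\delta n$ realizations.

Now let $\bar u$, a coloring and a digraph be given. By richness, $U_0$ has a transversal $\bar u_0$ labeled like $\bar u$. Discard the at most $k^2$ out-neighbors of $\bar u$ that lie outside $\bar u$. For each type over $\bar u$, keep only its realizations of the most frequent color. At least $\delta n/(2c)$ of them remain. So we can choose disjoint sets $Y_t$ of remaining points whose type over $\bar u$ is that of $t$ over $\bar u_0$.

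Every good map is now an embedding of $U_0$, and its image satisfies the first condition. There are at most $k^2n$ arcs, and an arc between distinct points outside $\bar u$ lies in at most one image. Some good image therefore satisfies the second condition as well. ∎

### 3.4 From Skeletons to Models

**Proposition 1.** *If a skeleton defeats every table at one and the same record, then $\psi$ is not a sound lower bound for $\langle\!\langle A\rangle\!\rangle_{ir}\gamma$.*

*Proof.* Let $(P,V)$ be the skeleton, and let $c$ be the number of options. Apply Lemma 3 to $V$, with $c^k$ colors and with $r$ the length of a type. Put
$$P^*=\{f(x)\mid f\in\mathcal F,\ x\in P\}.$$
Let $\Lambda_S$ consist of all labels for $S$ with entries in $\bigcup_{f\in\mathcal F}f(V)\cup\{\infty\}$. Apply Lemma 4 with $c$ colors to obtain a frame $U$.

**The model.** The states of the model $N$ are the pairs $z=(y,\bar v)$, where $y\in P^*$ and $\bar v$ is a transversal whose face for each $S$ has the label $y_S$. By richness, every $y\in P^*$ occurs in a state. A state inherits its valuation and all its numerical data from $y$. Two states are indistinguishable for $a$ iff they have the same point $v_a$.

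The actions are $0$, the subformulae $\theta=\langle B\rangle^I\varphi$, and the pairs $(\theta,z^*)$ with $\theta=\langle B\rangle\varphi$ and $z^*$ a state. All of them are always available to every agent. A state $z'$ is a successor of $z$ under a tuple of actions iff the following hold.

- **(N1)** Promise (P1) holds for $z$ and $z'$.
- **(N2)** If all members of $B$ play $\theta=\langle B\rangle^I\varphi$, then one of the alternatives of (P2) holds, with "$B$-linked" replaced by "in the same $B$-block of $N$".
- **(N3)** If all members of $B$ play $(\theta,z^*)$, where $\theta=\langle B\rangle\varphi$ and $z\in[z^*]_B$, then $m(\varphi,z')\le m(\theta,z^*)$.

We show below that successors always exist.

**Claim 1.** *Let $|B|\ge2$. States whose records are $B$-linked in $P^*$ lie in the same $B$-block.*

It suffices to treat states $(y,\bar v)$ and $(y',\bar v')$ with $y_b=y'_b$ for some $b\in B$. By richness, choose points for the agents other than $b$, one at a time, so that they form a transversal labeled like $y$ both with $v_b$ and with $v'_b$. This gives two states with record $y$. They are indistinguishable for $b$ from the two given states, respectively. They are indistinguishable from each other for any other member of $B$. This proves the claim.

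**Claim 2.** *Let $z=(f(x),\bar u)$ be a state, with $x\in P$ and $f\in\mathcal F$, and let $s$ be a strategy of $G$ in $N$. There are a table $T$ and a map $f'\in\mathcal F$ with $f'(x)=f(x)$ such that every $(T,G)$-run over $V$ with root $x$ lifts to states $z^i=(f'(y^i),\bar v^i)$ with the following properties:*

- *$v^i_a=u_a$ iff $y^i_a=x_a$;*
- *$z^{i+1}$ is a successor of $z^i$ when $G$ follows $s$ and the other agents play $0$.*

Regard $s$ as a function on points, equal to $0$ where it is not defined. Color a point $v$ by $s(v)$ if this action is $0$ or a subformula. If $s(v)=(\theta,z^*)$ with $\theta=\langle B\rangle\varphi$, let
$$S=\{b\in B\mid z^*\sim_b z\}.$$
Color $v$ by $(\theta,S)$, or by $0$ if $S$ is empty, and draw arcs from $v$ to the $k$ points of $z^*$.

Lemma 4 gives a subframe $U'$. For each agent, it also gives a function from types over $\bar u$ to options. Extend these $k$ functions arbitrarily to all tuples, and apply Lemma 3 to their product, with $\Gamma$ the set of finite entries of $x$. We get $f'$ with $f'(x)=f(x)$ such that, for a type $\bar t$ with entries in $V\cup\{\infty\}$, the option of $f'(\bar t)$ depends only on the view of $\bar t$ from $x$.

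Let $T$ assign this option to each view from $x$ in which the class label differs from $x_a$. To the view of $x_a$ itself, let $T$ assign the color of $u_a$. The remaining values of $T$ are arbitrary.

We lift a run inductively, so that the faces within $\bar u\cup\bar v^i$ carry the labels of the $i$-th chart, transformed by $f'$. If $y^i_a=x_a$, put $v^i_a=u_a$. If $y^i_a=y^{i-1}_a$, put $v^i_a=v^{i-1}_a$. The faces formed by these points and $\bar u$ are labeled correctly, because charts agree with $x$ and consecutive charts agree with each other. Choose the remaining points in $U'\setminus\bar u$, one at a time, by richness of $U'$. By construction, the color of $v^i_a$ is the option that $T$ selects for $a$ at step $i$.

It remains to check the transitions. Condition (N1) follows from (P1).

If the premise of (N2) holds, then $B\subseteq G$ and $T$ selects $\theta$ for all of $B$, so (P2) applies. Consecutive linked records lift to the same block. For $|B|=1$ this is because the point is kept, and for $|B|\geq2$ it is Claim 1.

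Suppose that the premise of (N3) holds at $z^i$. Then $v^i_b$ is a point of $z^*$ for some $b\in B$. Since $|B|\ge2$, another member $b'\in B$ plays $(\theta,z^*)$, so there is an arc from $v^i_{b'}$ to $v^i_b$. The second condition of Lemma 4 forces $v^i_b=u_b$. Thus $y^i_b=x_b$, and $b$ belongs to the set $S$ defined by $z^*$. All members of $B$ lie in $G$, and their points have the color $(\theta,S)$. So (P3) applies. The states $z$ and $z^*$ have the same face for $S$, and hence
$$m(\varphi,z^{i+1})\le m_S(\theta,z)=m_S(\theta,z^*)\le m(\theta,z^*).$$
This proves Claim 2.

**$N$ is a model.** Any tuple of actions at $z$ extends to a strategy of $\mathrm{Agt}$. Claim 2 and obligation (O0) provide a successor. In particular, lifted finite runs extend to infinite paths.

**$m$ is a measure on $N$.** Conditions (M1)–(M3) follow from (R1). We check (M4) at a state $z=(f(x),\bar u)$ with $m(\theta,z)\ne\infty$.

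- For $K_a$, use (R2), (R3) and the fact that indistinguishable states have the same label for $a$.
- For $\Box$, use (N1).
- For $\langle B\rangle$, let $B$ play $(\theta,z)$ everywhere, and use (N3).
- For $\langle B\rangle^I$, let $B$ play $\theta$ everywhere. By (R2), the value $\rho=m^B(\theta,\cdot)$ is constant on the block of $z$ and is at most $m(\theta,z)$. By (N2), a path stays in the block and decreases $h_\theta$ until it meets $\{\varphi\le\rho\}$ at an index in $I$. Since $N$ is finite, this eventually happens.
- For a dual, let $X=\{\varphi\le m(\theta,z)\}$. We must show that the underlying operator fails at $z$ for the complement of $X$. Take any strategy of the coalition of the obligation, apply Claim 2, and lift the run required for the resulting table. Low records lift into $X$, since $f'(x)=f(x)$. This settles (O1)–(O3). In (O4), the lift starts in the block of $z$, by Claim 1 or because it keeps the point of $z$. It is in $X$ at all its indices that belong to $I$. If $I$ is infinite and the lift is finite, its last state has a different $id_B$ and so lies outside the block. Hence the strategy does not succeed for the complement of $X$.

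**Conclusion.** Let $x$ be the record at which all tables are defeated, and take any state $z=(f(x),\bar u)$. By Lemma 1, $N,z\models\psi$. Given a strategy of $A$, apply Claim 2 and lift the run that defeats the resulting table. The lift starts in $[z]_A$, is consistent with the strategy, and violates $\gamma$. Thus $N,z\not\models\langle\!\langle A\rangle\!\rangle_{ir}\gamma$. ∎

### 3.5 The Characterization

**Theorem 1.** *For every closed formula $\psi$, nonempty coalition $A$ and goal $\gamma$, the following are equivalent.*

1. *$\psi$ is a sound lower bound for $\langle\!\langle A\rangle\!\rangle_{ir}\gamma$ on finite models.*
2. *Some table is not defeated by any skeleton.*
3. *There is a table $T$ such that, for every finite model, every certificate on it and every state $q$ with $m(\psi,q)\ne\infty$, the $A$-part of $T^q$ wins from $q$.*

*Moreover, every table that witnesses (2) also witnesses (3).*

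*Proof.* **(1) implies (2).** Call the valuation and the order type of a record its *shape*. Suppose that, for some shape, each table is defeated by some skeleton at a record of that shape. Apply increasing bijections of $\mathbb Q$ to make these finitely many records equal, and take the union of the skeletons. The union defeats every table at one record, which contradicts (1) by Proposition 1.

So each shape has a table that is never defeated at a record of that shape. A view determines the shape of its root, and a run consults only views from its own root. These tables therefore combine into one table that is never defeated.

**(2) implies (3)**, with the same table, by Lemma 2.

**(3) implies (1)** by Lemma 1, since every measure extends to a certificate. ∎

**Corollary 1.** *Fix a sound lower bound $\psi$ for $\langle\!\langle A\rangle\!\rangle_{ir}\gamma$ whose strategic operators each involve at most one agent. Given $M$ and $q$ with $M,q\models\psi$, a strategy of $A$ that wins from $q$ can be computed in polynomial time.*

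*Proof.* A single-agent operator is evaluated, and its plan found, by trying each action on each class and searching the resulting graph. By Lemma 1, a certificate with $m(\psi,q)\neq\infty$ is thus computable in polynomial time, and so are the views. Apply the fixed table of Theorem 1. ∎

For arbitrary $\psi$, the same algorithm makes polynomially many calls to a procedure that evaluates one operator on one neighborhood or block and returns a witness.

## 4 Deciding Soundness

It remains to search for skeletons. Their defining conditions only compare numbers, but the set of numbers must be finite. We isolate this difficulty first.

### 4.1 Finite Solutions of Order Constraints

A *register system* of dimension $r$ consists of a set of *nodes* in $\{0,1\}^r\times\mathbb Q^r$, a subset of *initial* nodes, and binary relations $R_1,\dots,R_r$ on nodes. All of these are invariant under increasing bijections of $\mathbb Q$, and they are given by listing bits and order types. A *solution* is a finite set of nodes that contains an initial node and in which every node has an $R_i$-successor for every $i$.

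We use the following theorem of Bojańczyk [6], in the form stated in [3, Theorem 2]. *Given an alternating parity automaton on undirected vertex-labeled graphs, one can decide whether it accepts some finite graph, in time exponential in its number of states.* Such an automaton reads the label of the current vertex, and then stays or moves to a neighbor.

**Lemma 5.** *Existence of a solution is decidable in time $2^{r^{O(1)}}$.*

*Proof.* Consider graphs with three kinds of vertices. A *node vertex* is labeled by the bits and the order type of a node. A *tail* or a *head* is labeled by an index $i$ and by the bits and the order type of a pair in $R_i$.

An edge between a node vertex and a tail identifies the node with the first component of the pair. An edge between a tail and a head identifies the two pairs. An edge between a head and a node vertex identifies the second component with the node. No other edges are allowed.

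An automaton with polynomially many states checks that it starts at an initial node vertex, and that the following hold throughout its connected component.

- All edges are allowed, and identified bits are equal.
- Every node vertex has a neighboring tail for each $i$, every tail has a neighboring head, and every head has a neighboring node vertex.
- No *descending walk* makes infinitely many strict steps. Such a walk moves between pairs (vertex, register), either along an identification or to a register that the label declares to be no larger.

In a finite graph, the last condition says that no cycle contains a strict step. We can then give each register the largest number of strict steps on a walk from it. These values realize all labels and identifications, so the node vertices yield a solution. Conversely, a solution yields an accepted finite graph, with one tail and one head for each required successor. The cited theorem completes the proof. ∎

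### 4.2 Decidability and Complexity

We present an $\omega$-regular goal by a nondeterministic Büchi automaton for its complement, with Boolean formulae on the transitions. The ATL goals $\mathrm Xp$, $\mathrm Gp$ and $p\,\mathrm U\,p'$ have such automata of constant size.

Call $\psi$ *coalition-positive* if it contains no dual of a strategic operator with $|B|\ge2$. All the lower bounds that [14] considers for these goals are coalition-positive.

**Theorem 2.** *Given $\psi$, $A$ and an $\omega$-regular goal $\gamma$, it is decidable whether $\psi$ is a sound lower bound for $\langle\!\langle A\rangle\!\rangle_{ir}\gamma$ on finite models. If it is, a table as in Theorem 1 can be computed. For each fixed $k\geq 1$, the problem is in 3EXPTIME, and it is NEXPTIME-complete for coalition-positive formulae.*

*Proof.* **Decidability.** For a table $T$, we build a register system that has a solution iff some skeleton defeats $T$. Bits store the finite data, including which entries are $\infty$. Each relation $R_i$ expresses one *demand* of a node for another node, and an inapplicable demand is met by the node itself. There are three kinds of nodes.

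- A *record node* holds an abstract record $x$. For each obligation of $x$ and each table $T'$, it demands a run node that begins the required run.
- A *link node* holds a coalition $B$, records $y,y'$ and a number $t$. It demands the record nodes $y$ and $y'$. Unless $y$ and $y'$ share the label of a member of $B$, it also demands a link node $(B,y'',y',t')$ in which $t'<t$ and $y''$ shares such a label with $y$.
- A *run node* holds an obligation, a table, the root, and the current record with its chart. Unless the run ends here, it also holds the next record with its chart. It remembers whether its index is $0$, $1$ or larger. It must satisfy those conditions on this part of the run that do not involve linking, all of which depend only on bits and order types. It demands the record nodes of its records, the link nodes needed for (P2) and (O4), and the next run node if there is one.

We add run nodes for the run that defeats $T$, with $T$ built into their definition. They also hold a state of the Büchi automaton, and a number that must decrease at each step from a nonaccepting state. The initial nodes are those that begin such a run.

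In a solution, numbers cannot decrease forever. Hence link nodes witness actual links, and the Büchi condition is met. The record nodes, with $V$ the set of all numbers in the solution, form a skeleton that defeats $T$.

Conversely, take such a skeleton. There are finitely many records and charts over $V$. So the defeating run, together with its accepting Büchi run, can be chosen ultimately periodic. As the extra numbers, use the lengths of shortest links and the distances to the next accepting state. This gives a finite solution.

By Theorem 1 and Lemma 5, we decide soundness and find a table by trying all $T$.

**Upper bounds.** Fix $k$. Records and charts have polynomial length, so there are exponentially many views and doubly exponentially many tables. The dimension of the system is at most doubly exponential, which gives 3EXPTIME.

Now let $\psi$ be coalition-positive. Then (O3) does not occur, and (O4) occurs only with $B=\{a\}$. In that case, being linked to $x$ means having the label $x_a$. So the runs required by obligations depend only on the values of $T'$ at the $k$ views of $x_1,\dots,x_k$. There are polynomially many choices of these values, and the dimension becomes polynomial. We guess $T$, which has exponential size, and check in exponential time that the system has no solution.

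**Lower bound.** We reduce from tiling a $2^n\times2^n$ grid with given adjacency constraints and a given corner tile, which is NEXPTIME-complete [21]. The coalition is $\{1\}$ and the goal is $\mathrm F\,\mathit{win}$.

Tuples of propositions $\bar x,\bar u,\bar v$ encode cells, and $\bar t,\bar t'$ encode tiles. Let $\mathit{tile}_\tau$ say that $\bar t$ encodes the tile $\tau$. Put
$$\mathit{ask}=\bigwedge_i(K_1x_i\vee K_1\neg x_i)\wedge\bigwedge_\tau\langle1\rangle\mathit{tile}_\tau,$$
$$\mathit{copy}_j(\bar p,\bar p')=\bigwedge_i\big((p_i\to\Box^jp'_i)\wedge(\neg p_i\to\Box^j\neg p'_i)\big).$$
Let the Boolean formula $\mathit{ok}$ say that placing $\bar t'$ at $\bar u$ and $\bar t$ at $\bar v$ violates no constraint. The formula
$$\psi=K_1\Box\Big(\mathit{ask}\wedge\mathit{copy}_2(\bar x,\bar u)\wedge\Box\big(\mathit{ask}\wedge\mathit{copy}_1(\bar x,\bar v)\wedge\mathit{copy}_1(\bar t,\bar t')\wedge\Box(\mathit{ok}\to\mathit{win})\big)\Big)$$
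is coalition-positive and has polynomial size.

Suppose that a tiling $g$ exists. In any model, a class that satisfies $\mathit{ask}$ determines a cell $u$. Let the agent play there an action that forces $\mathit{tile}_{g(u)}$. From any state satisfying $\psi$, this strategy reaches $\mathit{win}$ in three steps. So $\psi$ is sound.

Conversely, consider the model with paths
$$q_0\to(u)\to(u,\tau,v)\to(u,\tau,v,\tau').$$
The environment chooses the cells, the agent chooses the tiles, and the last states loop. For each cell $v$, the state $(v)$ and all states $(u,\tau,v)$ form one class. Other classes are singletons, and other agents are idle. Set the propositions as intended, with $\mathit{win}$ true exactly at the last states that satisfy $\mathit{ok}$. Then $\psi$ holds at $q_0$, and a winning strategy is a tiling. Hence soundness of $\psi$ implies that a tiling exists. ∎

## 5 Consequences & Limits

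### 5.1 Upper Bounds, Comparison, Tightness

The paper [14] also compares bounds with each other and asks where they are exact. For classes of models defined in the calculus, such questions can now be answered by an algorithm.

**Corollary 2.** *Let $\psi,\xi$ be closed formulae and let $\gamma$ be $\omega$-regular. The following are decidable over finite models:*

1. *whether $\psi$ is satisfiable, and whether $\psi$ implies $\xi$;*
2. *whether $\psi$ is a sound upper bound for $\langle\!\langle A\rangle\!\rangle_{ir}\gamma$;*
3. *whether $\psi$ and $\langle\!\langle A\rangle\!\rangle_{ir}\gamma$ agree at all states that satisfy $\xi$.*

*Proof.* **Case 1.** A formula is unsatisfiable iff it is a sound lower bound for the empty goal. For implication, apply this to $\psi\wedge\neg\xi$.

**Case 2.** Take a fresh proposition $\mathit{on}$. Let $\alpha$ say that $\gamma$ holds on every path on which $\mathit{on}$ is true at all positions from $1$ onward. This is expressible with $\Box$ and fixpoints, by the usual translation of Büchi automata into the $\mu$-calculus (see, e.g., [23]). Put
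$$\zeta=E_A\big(\alpha\wedge\nu Z.(\langle A\rangle^{\{1\}}\mathit{on}\wedge\Box Z)\big).$$
The formula $\zeta$ implies $\langle\!\langle A\rangle\!\rangle_{ir}\gamma$: combine, over the $A$-blocks, the strategies that force $\mathit{on}$.

Conversely, let $s_A$ win from $q$ in $M$. Split every state into two twins, indistinguishable for all agents, with $\mathit{on}$ true in one of them. Let a transition enter that twin iff the actions of $A$ agree with $s_A$. All operators commute with the projection to $M$, so the truth of $\psi$ is unchanged. The twins of $q$ satisfy $\zeta$. Thus $\psi$ is a sound upper bound iff $\zeta$ implies $\psi$, and Case 1 applies.

**Case 3.** Check that $\xi\wedge\psi$ is a sound lower bound and that $\neg\xi\vee\psi$ is a sound upper bound. ∎

### 5.2 Is There a Tightest Lower Bound?

The bounds of [14] fail on benchmarks where agents forget their own actions, and [13] proposes to look for translations that capture more strategies. Theorem 1 shows that this search has no end point.

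Let $k=1$ and $\mathrm{Props}=\{p\}$. For $n\ge2$ and $z\in\{0,1\}^n$, define a model $M_z$ with actions $0$ and $1$ as follows.

- There is a chain $g_{2n+1}\to\dots\to g_0$ and a state $\mathit{sink}$. Both $g_0$ and $\mathit{sink}$ loop, and $p$ holds only at $g_0$.
- For $2\le j\le2n+1$, the state $e_j$ has the successors $g_{j-1}$ and $\mathit{sink}$ under either action.
- For $1\le i\le n$, there is a class $C_i=\{u_i^0,u_i^1\}$. Action $b$ leads from $u_i^b$ to $g_{2i+b}$, and from $u_i^{1-b}$ to $e_{2i+b}$.
- At the initial state $q_0$, action $0$ leads to any of the states $u_i^{z_i}$, and action $1$ leads to any state of $\bigcup_iC_i$.

All other classes are singletons. A strategy wins $\mathrm Fp$ from $q_0$ iff it plays $0$ at $q_0$ and $z_i$ at each $C_i$.

**Theorem 3.** *Every $M_z,q_0$ satisfies some sound lower bound for $\langle\!\langle1\rangle\!\rangle_{ir}\mathrm Fp$. However, each fixed sound lower bound holds at $M_z,q_0$ for only $n^{O(1)}$ of the $2^n$ words $z$. Consequently, for every sound lower bound for $\langle\!\langle1\rangle\!\rangle_{ir}\mathrm Fp$ there is a strictly tighter one.*

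*Proof.* Let $\Diamond=\neg\Box\neg$ and $j_i=2i+z_i$, and define
$$\delta_j=\Diamond^jp\wedge\bigwedge_{l<j}\neg\Diamond^lp,\qquad \kappa_i=K_1\Box(\delta_{2i}\vee\delta_{2i+1}),$$
$$\xi_z=\bigwedge_i\neg\kappa_i\ \wedge\ \langle1\rangle\bigvee_i\big(\kappa_i\wedge\langle1\rangle\delta_{j_i}\wedge\Box(\delta_{j_i}\to\Box^{j_i}p)\big).$$
The formula $\xi_z$ holds at $M_z,q_0$. Action $0$ witnesses the second conjunct. The first holds because $q_0$ has successors at distances $3$ and $5$ from $p$.

In any model, the $\kappa_i$ are mutually exclusive properties of classes. Suppose that $\xi_z$ holds at $q$. Play a witness of the outer $\langle1\rangle$ on $[q]_1$, and a witness of $\langle1\rangle\delta_{j_i}$ on every class that satisfies $\kappa_i\wedge\langle1\rangle\delta_{j_i}$. These instructions concern distinct classes, and they enforce $\mathrm Fp$. Hence $\xi_z$ is sound.

Now let $\psi$ be sound, and let $T$ be its table from Theorem 1. Equip each $M_z$ with its least measure. The set $St\setminus\{q_0\}$ is closed under transitions and indistinguishability, and the submodel on it does not depend on $z$. The algorithm of Lemma 1 can be run on this part first, so the measure on it does not depend on $z$ either. Choose the plans on this part, and the numbering of the classes, independently of $z$.

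The actions of $T^{q_0}$ at $C_1,\dots,C_n$ then depend on $z$ only through the record of $q_0$. This record has a constant number of entries, each with $O(n)$ possible values. If $M_z,q_0\models\psi$, those actions must spell $z$. Hence there are only $n^{O(1)}$ such words.

For large $n$, some $z$ is missed. Then $\psi\vee\xi_z$ is a sound lower bound that is strictly tighter than $\psi$. ∎

## 6 Conclusions

We have characterized the sound fixpoint lower bounds for uniform memoryless ability on finite models. They are exactly the formulae whose evaluation can be turned into a winning strategy by a finite table. For $\omega$-regular goals, the correctness of a proposed lower or upper bound can be checked by an algorithm, which for a sound lower bound also produces the synthesis procedure. At the same time, no formula is a best lower bound for single-agent reachability, whatever its alternation depth.

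The decision procedure is expensive, although it runs once per formula and does not depend on the model to be verified. We have not implemented it. We leave open its exact complexity when multi-agent abilities occur negatively. Our results do not cover perfect recall strategies or goals with nested strategic operators. Nor do they cover calculi with further operators, such as group know-how based on distributed knowledge [19, 20].
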